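# Negative-Length Shortest Paths and Minimum Cost Flows in Linear Time for Long Costs and Small Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja, Mehlhorn, Orlin and Tarjan showed that, on a machine with words of O(log n) bits, shortest paths with nonnegative arc lengths can be found in time linear in the size of the data once the lengths are long enough. We ask whether this remains true when lengths may be negative, and we show that it does. Consider a network with n nodes and m arcs in which every arc has an integer cost stored in k words. We give a deterministic algorithm that finds shortest paths from a source, or a negative cycle, in $O(mk)+m^{1+o(1)}$ time. The same bound holds for the assignment problem, and for the minimum cost flow problem with polynomially bounded integer capacities and supplies. The running time is therefore linear whenever k exceeds a threshold of order $n^{o(1)}$. The algorithm reads the costs one digit at a time. It handles all but $m^{o(1)}$ of the digits in O(m) time each, by working on a small network built around the analytic center of the flows that may still be optimal.

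---

Long numbers are usually regarded as a burden on a network algorithm. They also enlarge the input, and so allow more time to an algorithm that aims to be linear. Ahuja, Mehlhorn, Orlin and Tarjan [1988] made this point with their *semi-logarithmic model*. In this model a word has $\Theta(\log n)$ bits, an operation on words takes unit time, and each cost is an array of $k=n^{O(1)}$ words. Their redistributive heap solves the shortest path problem with nonnegative lengths in O(mk) time when $k\ge\log n$. The work of selecting nodes then disappears into the time needed to read the data.

That result depends on Dijkstra's algorithm, which performs only O(m) additions of long numbers. We ask whether long numbers also give linear time for problems that have no such algorithm, beginning with shortest paths under lengths of either sign. We have not found this question in the literature.

The known methods do not answer it. A strongly polynomial algorithm pays $\Theta(k)$ for each addition. A scaling algorithm works with short numbers, but solves a new problem for each digit. Either way the time is mk times a factor that grows with n, as Table 1 shows.

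| # | Due to | Running time |
|---|---|---|
| 1. | Bellman [1958] | $O(mk\cdot n)$ |
| 2. | Goldberg [1995] | $O(mk\cdot\sqrt n\log n)$ |
| 3. | Bernstein et al. [2022], Bringmann et al. [2023] | $mk\cdot(\log n)^{O(1)}$, randomized |
| 4. | Chen et al. [2022], van den Brand et al. [2023] * | $mk\cdot n^{o(1)}$ |
| 5. | Hair et al. [2026] | $mk\cdot n^{o(1)}$ |
| 6. | Wice [2026], with cost scaling * | $mk\cdot(\log n)^{O(1)}$, randomized |
| 7. | This paper * | $O(mk)+m^{1+o(1)}$ |

**Table 1.** Shortest paths with k-word lengths of either sign. Starred algorithms also solve minimum cost flow problems with polynomially bounded capacities and supplies.

We remove this factor at the price of an additive term independent of k. The bound is linear when k is at least a certain function $n^{o(1)}$, and in particular when $k\ge n^{\alpha}$ for any fixed $\alpha>0$. For short costs it gives no improvement.

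Our algorithm keeps a *central flow*, which lies well inside the polytope of flows not yet known to be suboptimal. A new digit of the costs may confine the optimal flows to a face of this polytope. The center of that face can be far from the present center only $m^{o(1)}$ times. When it is near, we process the digit on a *working network* with so few arcs that almost-linear time on it is O(m). Detail is added to the working network only where the flow moves appreciably.

Several ingredients are borrowed. We use cost scaling (Gabow [1985]) and the arc fixing principle of Tardos [1985]. Becker et al. [2016] have previously combined arc deletion with an interior point method to keep numbers short. Our measure of progress comes from analytic center cutting plane methods (e.g., Atkinson and Vaidya [1995]). Descent along minimum ratio cycles, and the reduction of a network by contracting trees and routing arcs through a spanner, follow Chen et al. [2022, 2024]. The new parts are the linear time test of Section 3.2, the growing working network of Section 4, and their combination into a linear time bound.

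Throughout, $n-1\le m=n^{O(1)}$, and m exceeds a sufficiently large constant. Constants may depend on the exponent in the polynomial bound on capacities and supplies.

## 1. Standard Form and Basic Operations

### 1.1. The Standard Form

Replace an arc (i, j) of capacity u by a new node of demand u. Give this node an arc from i with the original cost and an arc from j with cost zero, and add u to the supply of j. Next, replace each original node by a directed path of zero-cost arcs, with the supply at its first node and one outgoing arc attached to each of its nodes.

The result is an equivalent uncapacitated problem on an acyclic network of maximum degree 3, with O(m) arcs. From now on m denotes its number of arcs, and E denotes the set of arcs not yet deleted. A *flow* is a nonnegative vector that meets the supplies and demands. A *circulation* is a vector of either sign with zero net outflow at every node. The flows form a polytope with integral vertices. Fix a power of two $M=m^{O(1)}$ such that $M\ge100m^2$ and $\sum_e x_e\le M$ for every flow x.

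For node potentials y and an arc e = (i, j), write $c^y_e=c_e+y_i-y_j$. Replacing c by $c^y$ changes the costs of all flows by the same amount. We call c *β-reduced* if $c_e\ge-\beta$ for all $e\in E$ and some flow has cost at most β.

**Lemma 1.** *Let c be β-reduced, with $\beta\ge0$, and let $\theta\in[0,1)^E$. If $c_e>\beta+(\beta+1)M$, then $x_e=0$ in every flow that is optimal for $c+\theta$.*

**Proof.** The optimal cost is at most $\beta+M$. An integral flow that uses e costs at least $c_e-\beta M>\beta+M$. Every optimal flow is a convex combination of integral optimal flows. ∎

### 1.2. Known Algorithms

We use four deterministic results. They are applied to networks with O(m) arcs in which all numbers, and the reciprocals of all lengths, are $m^{O(1)}$. There is a power of two $\gamma=m^{o(1)}$, with $\gamma\ge\log^3m$, for which the following hold. The factor γ includes the cost of fixed-point arithmetic on polylogarithmically many bits.

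**T1. Short costs** (van den Brand et al. [2023]). For a minimum cost flow problem with s arcs and integer data, an integral optimal flow can be found, or infeasibility detected, in O(γs) time. By the reduction in Theorem 2 below, the same time suffices for shortest paths. It therefore suffices for integer optimal potentials and for integer solutions of difference constraints.

**T2. Expander decomposition** (Chuzhoy et al. [2020]). In O(γs) time, the nodes of an undirected graph with s edges can be partitioned so that at most half the edges join different parts, and each part induces a connected graph of conductance at least 1/γ.

**T3. Dynamic distances** (Kyng, Meierhans and Probst Gutenberg [2024, Theorem 1.2 and Remark 4.2]). An undirected graph can be maintained under edge insertions and deletions in O(γ) time per operation. A query returns an estimate between the distance and γ times the distance. A γ-approximate shortest path can be reported in O(γ) time per edge.

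**T4. Minimum ratio cycles** (Chen et al. [2024, Section 3]). Let each arc have a length $\ell_e>0$ and a gradient $g_e$, and put $\|f\|=\sum_e\ell_e|f_e|$. Given parameters τ and λ, one can support the following operations.

- Insert a node or an arc.
- Delete an arc, and return the flow added to it since its insertion.
- STEP: either certify that $g\cdot f\ge-\tau\|f\|$ for all circulations f, or implicitly add a circulation f with $\|f\|\le\lambda$ and $g\cdot f\le-\tau\lambda/\gamma$. Then list a set of arcs that includes every arc e whose flow has changed by at least $\lambda/\ell_e$ since its insertion.

If listed arcs are deleted before the next STEP, each operation takes O(γ) amortized time, and a STEP lists O(γ) arcs on average.

Statement T4 combines the fully dynamic cycle data structure of Chen et al. with the dynamic trees in which their solver stores the flow. See also Kyng et al. [2026, Sections 4 and 5].

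## 2. Central Flows

### 2.1. The DESCEND Operation

We use a logarithmic barrier, steepened very near zero to keep all lengths polynomially bounded. Put $\xi=M^{-11}$, and let

$$B(r)=-\ln r\quad(r\ge\xi),\qquad B(r)=-\ln\xi-1+\xi/r\quad(0<r<\xi).$$

Then $B(r)\ge-\ln r$, and $L(r):=-B'(r)=\max(1/r,\ \xi/r^2)$. The function 1/L is 2-Lipschitz.

Suppose each arc has a *width* $w_e\in[1/M,M]$ and a polynomially bounded coefficient $a_e$. For a circulation z with $t_e:=z_e/w_e>-1$ on every arc, define

$$\Phi(z)=a\cdot z+\sum_eB(1+t_e),\qquad \ell_e=L(1+t_e)/w_e,\qquad g_e=a_e-\ell_e .$$

Thus g is the gradient of Φ. We call z *η-stationary* if $|g\cdot f|\le\eta\|f\|$ for every circulation f.

The operation DESCEND(η), where $\eta\le1/2$ and $1/\eta=\gamma^{O(1)}$, runs T4 with $\tau=\eta/2$ and $\lambda=\eta/(100\gamma)$. It inserts each arc with its current $\ell_e$ and $g_e$, both rounded to within $\lambda\ell_e/2$. It calls STEP until it receives a certificate. Each listed arc is deleted and reinserted with fresh values. A *step* is a call that changes z.

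In both of our uses, $1+t_e\ge\xi$ for all e at the start, and $|z_e|\le M$ and $|a\cdot z|\le M^{10}$ throughout.

**Lemma 2.** *Each step has $\|f\|\le2\lambda$, lowers Φ by at least $\lambda^2$, and takes $O(\gamma^2)$ amortized time. At termination z is η-stationary, and $1+t_e\ge\xi$ for all e. In particular, $\ell_e=1/(w_e+z_e)$ at termination.*

**Proof.** The quantity $1/\ell_e$ is a 2-Lipschitz function of $z_e$. Hence, before each STEP, the stored length and gradient of e are within $3\lambda\ell_e$ of the true ones. A certificate for the stored values therefore implies η-stationarity.

A step has $\|f\|\le2\lambda$ and $g\cdot f\le-50\lambda^2+6\lambda^2$ in the true values. It preserves $t_e>-1$, because $\ell_e\ge1/(w_e+z_e)$. The Lipschitz property also gives

$$\Phi(z+f)\le\Phi(z)+g\cdot f+3\|f\|^2\le\Phi(z)-\lambda^2.$$

Since Φ does not increase, every term $B(1+t_e)$ stays below $3M^{10}$. All lengths are thus polynomially bounded, and T4 gives the time bound.

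At termination, apply stationarity to f = z. Since $tL(1+t)<1$ for $t>0$, we obtain

$$(1-\eta)\sum_{t_e<0}|t_e|\,L(1+t_e)\le M^{10}+(1+\eta)m .$$

If $t_e\le-1/2$, it follows that $1/(1+t_e)\le L(1+t_e)\le8M^{10}<1/\xi$. ∎

### 2.2. Properties of Central Flows

Let $\varepsilon\le1/3$, with $1/\varepsilon=\gamma^{O(1)}$. Its value is fixed in Section 5. A flow $\bar x$ is *central* if it is positive on E and

$$\Big|\sum_{e\in E}f_e/\bar x_e\Big|\le\varepsilon\sum_{e\in E}|f_e|/\bar x_e\quad\text{for every circulation } f .$$

**Lemma 3.** *If a flow exists, then in $m^{1+o(1)}$ time we can delete the arcs used by no flow and find a central flow on the remaining arcs.*

**Proof.** Find an integral flow x by T1. An arc is used by some flow exactly when its ends lie in the same strong component of the residual network of x. Delete the other arcs.

In each component choose an in-tree and an out-tree with a common root. These trees extend every remaining arc to a closed residual walk. The sum of the walks is a circulation f, computable in O(m) time. It satisfies $f_e\ge-3m$ for all e, and $f_e\ge1$ if $x_e=0$. Hence $w=x+f/M$ is a flow with $w_e\ge1/M$.

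Run DESCEND(ε) from z = 0, with these widths and a = 0. The function Φ starts at zero and remains at least $-m\ln M^2$, so there are $m^{1+o(1)}$ steps. By Lemma 2 the final flow w + z is central. ∎

Let $\bar x$ be central, let x be any flow, and put $\rho_e=x_e/\bar x_e$. Centrality gives $\sum(\rho_e-1)\le\varepsilon\sum(\rho_e+1)$, and therefore

$$\sum_{e\in E}\rho_e\le2m,\qquad\sum_{e\in E}(\rho_e-1)\le3\varepsilon m. \tag{1}$$

Each arc of E is used by some integral flow, so (1) implies $\bar x_e\ge1/(2m)$. Define

$$q(x)=\sum_{e\in E}|x_e-\bar x_e|/\bar x_e,\qquad \Pi(\bar x)=\sum_{e\in E}\ln(16m\bar x_e).$$

Each term of Π lies between 2 and O(log m).

**Lemma 4.** *Let $\bar x$ be central on E, and let $x^*$ be central on $E'\subseteq E$ and zero elsewhere. Then, with $\Pi(x^*)$ summed over E′,*

$$\Pi(\bar x)-\Pi(x^*)\ge q(x^*)^2/(6m)-3\varepsilon m .$$

**Proof.** Put $\rho_e=x^*_e/\bar x_e$, and let $\pi_e$ be the contribution of e to $\Pi(\bar x)-\Pi(x^*)$. Thus $\pi_e=-\ln\rho_e$ on E′, while $\pi_e\ge2$ and $\rho_e=0$ outside E′. In both cases

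$$\pi_e\ge2(1-\sqrt{\rho_e})=(\sqrt{\rho_e}-1)^2-(\rho_e-1).$$

By (1), $\sum(\sqrt{\rho_e}+1)^2\le6m$. The Cauchy–Schwarz inequality then gives $q(x^*)^2\le6m\sum(\sqrt{\rho_e}-1)^2$. Sum the bounds on $\pi_e$ and use (1) again. ∎

## 3. The Skeleton

We now build a structure that depends on the central flow but not on the costs. Its parameters are

$$N=\lfloor m/\gamma^6\rfloor,\quad K=\gamma^7,\quad\Delta=32K^2,\quad h=\lceil4\gamma^2\log m\rceil,\quad\phi=\frac1{2\gamma\Delta h},\quad\Gamma=32\gamma\Delta^3h.$$

Paths and trees in this section ignore the directions of arcs.

### 3.1. Properties of the Skeleton

The nodes are partitioned into *pieces*, each with a rooted spanning tree. An arc is a *tree arc* if it lies in one of these trees, a *crossing arc* if it joins different pieces, and an *internal arc* otherwise.

The crossing arcs are partitioned into *clusters*. We regard a cluster X as a graph on the set V(X) of pieces that it touches. It has a *backbone* $H_X\subseteq X$. Every arc of $X\setminus H_X$ has a *route*, which is a path in $H_X$ between the same two pieces. We require four properties.

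**S1. Piece property.** At most Δ arcs touch any piece. If a crossing arc e has an end v, then every arc e′ on the tree path from v to its root has $\bar x_{e'}\ge\bar x_e$.

**S2. Route property.** Within a cluster, the values $\bar x_e$ differ by a factor of at most 2. Each route has at most h arcs, and each backbone arc lies on at most Δh routes.

**S3. Expansion property.** Every $Y\subseteq V(X)$ with $|Y|\le|V(X)|/2$ is joined to its complement by at least $\phi|Y|$ arcs of $H_X$.

**S4. Size property.** The backbones have at most N/4 arcs in total.

**Lemma 5.** *A skeleton can be built in $m^{1+o(1)}$ time.*

**Proof.** *Pieces.* Begin with one-node trees, and call a tree small if it has fewer than K nodes. Scan the arcs in nonincreasing order of $\bar x_e$. Add an arc if it joins two different trees, at least one of them small. When two small trees form a tree that is not small, that tree becomes a *block* without a parent. When a small tree is attached to one that is not small, it becomes a block whose parent is the block at the other end of the arc. A tree that remains small spans a connected component, and we make it a piece.

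A block has fewer than 2K nodes, and so at most 6K children. Repeatedly cut off, as a piece, a lowest subtree of blocks having at least K nodes. Nothing is left over, since a block without a parent has at least K nodes. These pieces have between K and $8K^2$ nodes, so at most Δ arcs touch each. Root each piece in its highest block.

Let v lie in block Z. Every arc on the tree path from v to its root was scanned no later than the formation of Z. An arc with exactly one end in Z was scanned no earlier. Otherwise it would have been added, and would either have brought its other end into Z or have formed the block sooner. This proves S1.

*Clusters.* Divide the crossing arcs into O(log m) classes according to $\lfloor\log\bar x_e\rfloor$. Apply T2 to the simple graph that each class forms on the pieces. The arcs inside a part form a cluster, and we repeat on the remaining arcs. Each piece lies in $O(\log^2m)$ clusters. Thus $\sum_X|V(X)|=O(m\log^2m/K)$.

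*Backbones.* We use the greedy spanner of Althöfer et al. [1993] with a limit on congestion, as do Chen et al. [2024]. For each cluster X, maintain an initially empty graph J by T3, and process the arcs of X in turn. If the estimated distance in J between the ends of an arc is at most $4\gamma\log m$, take the reported path as its route. Otherwise add the arc to both J and $H_X$. Remove an arc from J, but not from $H_X$, once it lies on Δh routes. This gives S2.

The graph J has girth greater than 4 log m, and hence has fewer than 2|V(X)| arcs. At most $|X|/\Delta\le|V(X)|$ arcs are removed from it. So $|H_X|\le3|V(X)|$, which gives S4.

Finally, a set Y as in S3 is joined to its complement by at least |Y|/γ arcs of X. Each of them belongs to $H_X$ or has a route that crosses the same cut. Property S3 now follows from S2. ∎

### 3.2. Finding the Faulty Arcs

A route can stand in for its arc only if the two have nearly the same cost. Summing the costs along all routes would take up to mh time, which we cannot afford for every digit. We instead fit potentials to each backbone, and then test each arc in constant time.

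Let c be an integer cost vector with $|c_e|\le M^{11}$. The operation FIND-FAULTS has three parts.

1. Apply potentials that give every tree arc cost zero. We continue to write c for the result, which satisfies $|c_e|\le M^{12}$.
2. For each cluster X, find integer potentials $p_X$ on V(X) that minimize $\sum_{e\in H_X}|c^{p_X}_e|$.
3. Declare an arc $e\in X$ *faulty* if $|c_e^{p_X}|>M^2$, and an internal arc faulty if $|c_e|>M^2$.

Part 2 is the dual of a minimum cost circulation problem with bounds −1 and 1 on each backbone arc. By T1 and S4 it takes O(γN) time for all clusters together. The whole operation therefore takes O(m) time.

**Lemma 6.** *If there are potentials $y^*$ with $|c^{y^*}_e|\le M$ on all but r arcs, then at most Γr arcs are faulty.*

**Proof.** Call a piece *tainted* if one of the r arcs touches it, and call an arc tainted if it touches a tainted piece. There are at most 2Δr tainted arcs. Give each piece the potential that $y^*$ gives its root, and call these potentials y. In an untainted piece, $y^*$ changes by at most M along each tree arc. Hence every untainted arc has $|c^y_e|\le\nu:=3\Delta M$. In particular, no untainted internal arc is faulty.

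Consider a cluster X with s tainted arcs. Put $j=\lfloor2s/\phi\rfloor+1$ and $d=p_X-y$. We claim that, after at most 2(j − 1) pieces are excluded, the values of d lie in an interval of length 2mν.

We may assume $|V(X)|\ge2j-1$. Let α be the j-th smallest value of d, and α′ the j-th largest. Obtain d′ from d by moving each value to the nearest point of [α, α′]. Write $D_e$ and $D'_e$ for the differences of d and d′ across e. Then $|D_e|=|D'_e|+|D_e-D'_e|$.

Replace $p_X$ by $p_X-d'$ in part 2. The term of an untainted arc falls by at least $|D'_e|-2\nu$, and the term of a tainted arc rises by at most $|D'_e|$. By the optimality of $p_X$,

$$\sum_{e\in H_X\text{ untainted}}|D'_e|\;-\sum_{e\in H_X\text{ tainted}}|D'_e|\le2m\nu. \tag{2}$$

Any threshold between α and α′ divides V(X) into two sets of at least j pieces. By S3, more than 2s backbone arcs cross this cut, so the untainted ones outnumber the tainted ones. Integrating over the threshold shows that the left side of (2) is at least α′ − α. The claim follows.

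An untainted arc of X that touches no excluded piece has $|c_e^{p_X}|\le(2m+1)\nu\le M^2$. Thus X has at most $s+2(j-1)\Delta\le s(1+4\Delta/\phi)$ faulty arcs. The total, including internal arcs, is at most $2\Delta r(1+4\Delta/\phi)\le\Gamma r$. ∎

## 4. The REFINE Operation

The operation REFINE takes integer costs with $|c_e|\le M^{11}$. It either replaces them by $M^8$-reduced costs $c^y$, or reports failure. Its parameters are

$$\sigma=\frac1{4\Delta},\qquad S=20000\gamma^3N,\qquad\eta=\frac1{20000\gamma^2\Gamma},\qquad\delta=\frac{\eta^2N}{16\Gamma m}.$$

As before, $\lambda=\eta/(100\gamma)$. We have $1/\delta=\gamma^{O(1)}$ and $\eta^2N\ge4$.

### 4.1. The Working Network

Each piece is *open* or *closed*. During a call, closed pieces may be opened, but open pieces are never closed. The set W of *working arcs* consists of

- the backbone arcs,
- the arcs that touch an open piece, and
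- the arcs whose routes visit an open piece.

The *working network* has arc set W, with every closed piece contracted to one node.

We maintain a circulation z of the working network. Set z to zero on nonworking crossing and internal arcs. It then extends uniquely over the trees of the closed pieces to a circulation of the whole network. When a piece is opened, its tree arcs enter W with these implied values.

A working arc with j ends in closed pieces has width $w_e=\sigma^j\bar x_e$. We call it *guarded* if $j\ge1$. The narrow widths of guarded arcs protect the tree arcs hidden in closed pieces. For a parameter μ we minimize

$$\Phi_\mu(z)=\frac{c\cdot z}{\mu}+\sum_{e\in W}\psi(t_e),\qquad\text{where }\psi(t)=t+B(1+t).$$

This has the form of Section 2.1, with $a_e=c_e/\mu+1/w_e$. We have $\psi\ge0$, and $t^2/3\le\psi(t)\le t^2$ for $|t|\le1/2$.

We add one rule to DESCEND.

**Opening rule.** Whenever a guarded arc is about to be inserted or reinserted with $|t_e|\ge1/4$, open the closed pieces at its ends.

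To open a piece, delete its working arcs from the data structure and compute its tree flows. Then insert these arcs, with their new ends and widths, together with all newly working arcs. The latter are found from a list stored with the piece.

```
procedure REFINE(c);
begin
    FIND-FAULTS;
    if there are more than N/(8Γ) faulty arcs then fail;
    let the open pieces be those touched by faulty arcs;
    z := 0;
    for μ := M^14, M^14/2, M^14/4, ..., M^4 do
        run DESCEND(η) on Φ_μ with the opening rule, and
        fail if the total number of steps reaches S;
    find integer potentials y on the working network satisfying (3);
    give each node of a closed piece the potential of that piece;
    return c^y;
end;
```

The constraints on y are

$$-M^5\le c_e^y\le\lceil2M^5/(1+t_e)\rceil\qquad(e\in W). \tag{3}$$

### 4.2. Accuracy and Complexity of the Operation

**Lemma 7.** *Throughout REFINE, every guarded arc has $|t_e|\le1/2$, the vector $\bar x+z$ is a flow, and $|W|\le N$. Opening a piece does not increase $\Phi_\mu$. The operation takes O(m) time.*

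**Proof.** A guarded arc is inserted with $|t_e|<1/4$, and $t_e$ changes by at most 3λ before the arc is next examined. Hence $|t_e|\le1/2$.

Let P be a closed piece, and let sums run over the working arcs that touch it. The flow on a tree arc e′ of P is a signed sum of the flows on the crossing arcs below it. By S1,

$$|z_{e'}|/\bar x_{e'}\le\sigma\sum|t_e|\le1/8. \tag{4}$$

On working arcs, $z_e>-w_e\ge-\bar x_e$. So $\bar x+z$ is a flow, and $\sum_e|z_e|\le2M$. Since also $w_e\ge\sigma^2/(2m)\ge1/M$, the bounds assumed in Section 2.1 hold. Each run of DESCEND starts with $1+t_e\ge\xi$, because it starts at z = 0 or where the previous run ended.

Opening P leaves $c\cdot z$ unchanged, since tree arcs cost nothing. Before the opening, the arcs touching P contribute at least $\frac13\sum t_e^2$ to $\sum\psi$. The opening multiplies each of their values $t_e$ by σ. By (4) and the Cauchy–Schwarz inequality, these arcs and the tree arcs then contribute at most

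$$(\sigma^2+\sigma^2\Delta^2)\sum t_e^2\le\tfrac13\sum t_e^2 .$$

All other new working arcs have $z_e=0$. Thus $\Phi_\mu$ does not increase.

Consider an arc that triggers the opening rule when its width is $w_e$. Its flow has moved from 0 to absolute value at least $w_e/4$. Widths only increase, so its length was at least $2/(3w_e)$ during all these steps. It has therefore contributed at least 1/6 to the sum of $\|f\|$ over all steps, and that sum is at most 2λS. An arc triggers the rule at most once, so the rule opens at most 24λS pieces.

At most N/(4Γ) pieces are open initially. By S1 and S2, each open piece accounts for at most $\Delta+\Delta^2h\le\Gamma$ working arcs. Hence

$$|W|\le N/4+N/4+24\lambda S\Gamma\le N .$$

The steps take $O(\gamma^2S)=O(\gamma^5N)$ time. There are at most γ values of μ, and initializing the data structure for each takes O(γN) time. A working arc appears on O(h) of the lists and is reinserted at most twice because of openings, so the openings take $O(\gamma^3N)$ time. The system (3) has polynomially bounded data by Lemma 2, and is solved by T1. The remaining work is O(m). ∎

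**Lemma 8.** *If REFINE does not fail, then (3) has an integer solution, and the returned costs are $M^8$-reduced.*

**Proof.** At the end $\mu=M^4$ and z is η-stationary. Give each working arc length $g_e+\eta\ell_e$ forwards and $-g_e+\eta\ell_e$ backwards. Stationarity says that there is no negative cycle. Hence there are real potentials y with

$$|c^y_e/\mu+1/w_e-\ell_e|\le\eta\ell_e\qquad(e\in W).$$

Since $\ell_e=1/(w_e(1+t_e))$ and $w_e\ge1/M$, these potentials satisfy (3). The system consists of difference constraints with integer data, so it has an integer solution.

Let y be any solution, and let $x=\bar x+z$. A guarded arc has $|c^y_e|\le4M^5$.

A nonworking crossing arc and its route form a cycle through closed pieces. The arcs of this cycle lie in one cluster, and none is faulty. Consequently

$$\text{the signed cost of this cycle has absolute value at most }(h+1)M^2. \tag{5}$$

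The route consists of guarded arcs, so the crossing arc has $|c^y_e|\le4hM^5+(h+1)M^2\le M^6$. Nonworking internal and tree arcs have $|c^y_e|\le M^2$. Thus $c^y\ge-M^6$ everywhere, and the nonworking arcs contribute at most $M^7$ to $c^y\cdot x$.

On a working arc, $x_e/(1+t_e)$ equals $\bar x_e$ if the arc is unguarded, and is at most $2x_e$ if it is guarded. By (3), the working arcs contribute at most $7M^6$. Hence $c^y\cdot x\le M^8$. ∎

Lemmas 7 and 8 hold for every input. We now give a condition under which the operation succeeds.

**Lemma 9.** *Suppose there are potentials $y^*$ and a flow $x^*$ such that $c^{y^*}\ge0$, such that $c^{y^*}_e\le M$ whenever $x^*_e>0$, and such that $q(x^*)\le\delta m$. Then REFINE does not fail.*

**Proof.** Each arc with $x_e^*=0$ contributes 1 to $q(x^*)$. By Lemma 6 there are at most $\Gamma\delta m\le N/(8\Gamma)$ faulty arcs. It remains to bound the number of steps.

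Put $z^*=x^*-\bar x$, and consider

$$F=\Phi_\mu(z)-c\cdot z^*/\mu .$$

Initially $F\le1$. Under $c^{y^*}$, every flow has nonnegative cost and $x^*$ has cost at most $M^2$. Hence $c\cdot(z-z^*)\ge-M^2$, and $F\ge-1$ at all times. A step lowers F by at least $\lambda^2$, and an opening does not raise it. Halving μ raises F by $c\cdot(z-z^*)/\mu$, where μ is the old value. We show that this increase is at most $\eta^2N$.

Form a circulation z° of the current working network from $z^*$ as follows. Contract the closed pieces, discard the resulting loops, and move the flow of each nonworking crossing arc onto its route. Write $t^\circ_e=z^\circ_e/w_e$. The discarded loops have costs of absolute value at most $M^2$. By (5), S2 and the bound $\sum|z^*_e|\le2M$,

$$|c\cdot z^\circ-c\cdot z^*|\le2(h+1)M^3\le\mu,\qquad\sum_{e\in W}|t^\circ_e|\le2h\sigma^{-2}q(x^*)\le\Gamma\delta m. \tag{6}$$

When μ is about to be halved, z is η-stationary. Applying this to the circulation z° − z gives

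$$\frac{c\cdot(z-z^\circ)}{\mu}\le\sum_{e\in W}\frac{t_e(t_e^\circ-t_e)+\eta|t_e^\circ-t_e|}{1+t_e}. \tag{7}$$

We claim that the term of e is at most $4|t_e^\circ|+\eta^2/2$. We omit the subscript e.

*Case 1: $t\ge-1/2$.* The term is at most

$$\frac{|t|+\eta}{1+t}\,|t^\circ|+\frac{\eta|t|-t^2}{1+t}\le2|t^\circ|+\frac{\eta^2}2 .$$

*Case 2: $t<-1/2$.* The arc is unguarded, so it lies on none of the routes used to form z°. Hence $t^\circ=z^*_e/\bar x_e\ge-1$. If $t^\circ\ge t$, the term is $(t+\eta)(t^\circ-t)/(1+t)\le0$. If $t^\circ<t$, then $t-t^\circ\le1+t$, and the term is at most $|t|+\eta\le4|t^\circ|$.

By (6), (7) and Lemma 7, each halving raises F by at most

$$4\Gamma\delta m+\eta^2N/2+1\le\eta^2N .$$

There are at most γ halvings. The steps can therefore lower F by at most $2+\gamma\eta^2N$ in total. But S steps would lower it by at least $\lambda^2S=2\gamma\eta^2N$, which is more. ∎

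The factor $\eta^2$ appears both in the loss at a halving and in the gain of a step. This is why we could make η small enough to keep the working network small, without increasing the number of steps.

## 5. The Minimum Cost Flow and Shortest Path Algorithms

Set $\varepsilon=\delta^2/36$. The operation REBUILD applies Lemma 3 and then Lemma 5.

Let $\hat c$ be the given costs, and choose $k'=O(k)$ with $|\hat c_e|<M^{k'}$. In O(mk) time we can write

$$\hat c_e=c_e^{(0)}M^{k'}+\sum_{j=1}^{k'}\mathrm{digit}(e,j)\,M^{k'-j},$$

where $c^{(0)}_e\in\{-1,0\}$ and each digit lies in [0, M − 1].

```
algorithm LONG-COSTS;
begin
    c := c^(0);
    REBUILD;
    for j := 1 to k' do
    begin
        for each e ∈ E do c_e := M·c_e + digit(e, j);
        if REFINE(c) returns costs c' then
            for each e ∈ E do c_e := min{c'_e, 2M^9}
        else
        begin
            find optimal integer potentials y for c by T1;
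            c := c^y;
            delete from E every arc with c_e > M;
            REBUILD;
        end;
    end;
    return an integral optimal flow for c, found by T1;
end;
```

**Theorem 1.** *A minimum cost flow problem with k-word integer costs, and with integer capacities and supplies of magnitude $n^{O(1)}$, can be solved deterministically in $O(mk)+m^{1+o(1)}$ time in the semi-logarithmic model.*

**Proof.** We first test feasibility by T1. Let $\theta^{(j)}_e$ be the fractional part of $\hat c_e/M^{k'-j}$. We claim that after iteration j, the flows on E that are optimal for $c+\theta^{(j)}$ are exactly the optimal flows of the given problem.

This holds for j = 0. Appending a digit multiplies $c+\theta$ by M, and applying potentials does not change the optimal flows.

If REFINE succeeds, its output is $M^8$-reduced by Lemma 8, and it remains so when truncated at $2M^9$. By Lemma 1, optimal flows avoid the truncated arcs both before and after the truncation. The two cost vectors agree on all other arcs, so they have the same optimal flows.

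If REFINE fails, then $c^y$ is 0-reduced. By Lemma 1, no optimal flow uses a deleted arc. This proves the claim. Since $\theta^{(k')}=0$, the returned flow is optimal.

In either case $|c_e|\le2M^9$ at the end of an iteration, so the next call of REFINE receives costs bounded by $M^{11}$. By Lemma 7, a successful iteration takes O(m) time. A failed iteration takes $m^{1+o(1)}$ time.

It remains to count the failures. Let $\bar x$ be the central flow before a failure, and $x^*$ the central flow computed after it. The potentials y found in that iteration satisfy $c^y\ge0$ on the old arc set, and $c^y_e\le M$ wherever $x^*_e>0$. Since REFINE failed, Lemma 9 shows that $q(x^*)>\delta m$. By Lemma 4, Π falls by at least

$$\delta^2m/6-3\varepsilon m=\delta^2m/12 .$$

As Π always lies between 0 and O(m log m), there are $O(\delta^{-2}\log m)=m^{o(1)}$ failures. ∎

The assignment problem is a special case of Theorem 1. We now return to the question with which we began.

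**Theorem 2.** *Given a network with k-word integer arc lengths of either sign and a source s, we can deterministically find a negative cycle, or a shortest path tree and all distances from s, in $O(mk)+m^{1+o(1)}$ time in the semi-logarithmic model.*

**Proof.** Apply Theorem 1 with zero supplies and unit capacities. Decompose the solution into arc-disjoint cycles, and compute their lengths in O(mk) total time. One of them is negative if and only if the network has a negative cycle.

If there is none, keep only the nodes reachable from s. Apply Theorem 1 again, sending one unit from s to each other node, with capacity n on every arc. The optimal cost is the sum of the distances d(j). Hence every arc (i, j) with positive flow satisfies $d(j)=d(i)+\hat c_{ij}$. Every node is reachable from s along such arcs, so a search among them yields a shortest path tree. Adding lengths down the tree takes O(nk) time. ∎

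## 6. Conclusions and Research Issues

Linear time for long numbers does not depend on the lengths being nonnegative. It holds for shortest paths with arbitrary integer lengths, for assignments, and for minimum cost flows with polynomially bounded capacities and supplies. The result is asymptotic, and we make no claim that the algorithm is practical.

Our threshold for k is $n^{o(1)}$, whereas the redistributive heap needs only $k\ge\log n$ for nonnegative lengths. The additive term in our bound is $m\gamma^{O(1)}$, so polylogarithmic versions of T1–T4 would give a polylogarithmic threshold. The static algorithm of Wice [2026] does not suffice for our method, since the working network changes while the flow is being optimized.

We have not treated long capacities. It would be interesting to know whether a maximum flow with k-word capacities can also be found in $O(mk)+m^{1+o(1)}$ time. We have also allotted k words to every arc. If a few costs are long and the rest are short, the data can be written more compactly, and our algorithm is not linear in that smaller size.

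## REFERENCES

Ahuja, R. K., K. Mehlhorn, J. B. Orlin, and R. E. Tarjan. 1988. Faster Algorithms for the Shortest Path Problem. Sloan W.P. No. 2043-88, M.I.T.; also *J. ACM* 37 (1990), 213–223.

Althöfer, I., G. Das, D. Dobkin, D. Joseph, and J. Soares. 1993. On Sparse Spanners of Weighted Graphs. *Discrete Comput. Geom.* 9, 81–100.

Atkinson, D. S., and P. M. Vaidya. 1995. A Cutting Plane Algorithm for Convex Programming That Uses Analytic Centers. *Math. Programming* 69, 1–43.

Becker, R., A. Karrenbauer, and K. Mehlhorn. 2016. An Integer Interior Point Method for Min-Cost Flow Using Arc Contractions and Deletions. arXiv:1612.04689.

Bellman, R. 1958. On a Routing Problem. *Quart. Appl. Math.* 16, 87–90.

Bernstein, A., D. Nanongkai, and C. Wulff-Nilsen. 2022. Negative-Weight Single-Source Shortest Paths in Near-Linear Time. *FOCS*; arXiv:2203.03456.

van den Brand, J., L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. 2023. A Deterministic Almost-Linear Time Algorithm for Minimum-Cost Flow. *FOCS*; arXiv:2309.16629.

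Bringmann, K., A. Cassis, and N. Fischer. 2023. Negative-Weight Single-Source Shortest Paths in Near-Linear Time: Now Faster! *FOCS*; arXiv:2304.05279.

Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. 2022. Maximum Flow and Minimum-Cost Flow in Almost-Linear Time. *FOCS*; arXiv:2203.00671.

Chen, L., R. Kyng, Y. P. Liu, S. Meierhans, and M. Probst Gutenberg. 2024. Almost-Linear Time Algorithms for Incremental Graphs: Cycle Detection, SCCs, s-t Shortest Path, and Minimum-Cost Flow. *STOC*; arXiv:2311.18295.

Chuzhoy, J., Y. Gao, J. Li, D. Nanongkai, R. Peng, and T. Saranurak. 2020. A Deterministic Algorithm for Balanced Cut with Applications to Dynamic Connectivity, Flows, and Beyond. *FOCS*.

Gabow, H. N. 1985. Scaling Algorithms for Network Problems. *J. Comput. Syst. Sci.* 31, 148–168.

Goldberg, A. V. 1995. Scaling Algorithms for the Shortest Paths Problem. *SIAM J. Comput.* 24, 494–504.

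Hair, I. M., G. Z. Li, J. Li, and J. Zhang. 2026. Bellman-Ford in Almost-Linear Time. arXiv:2607.19346.

Kyng, R., S. Meierhans, and M. Probst Gutenberg. 2024. A Dynamic Shortest Paths Toolbox: Low-Congestion Vertex Sparsifiers and Their Applications. *STOC*; arXiv:2311.06402.

Kyng, R., S. Meierhans, M. Probst Gutenberg, and A. Sulser. 2026. A Simpler and Faster Min-Cost Flow Solver via Min-Ratio Cycles from Distance Oracles. arXiv:2609.23852.

Tardos, É. 1985. A Strongly Polynomial Minimum Cost Circulation Algorithm. *Combinatorica* 5, 247–255.

Wice, A. 2026. Maximum Flow and Minimum-Cost Flow in Near-Linear Time. arXiv:2612.21496.
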